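# How Much Can Memory Shorten the Wait in Fair Matching with a Mediator?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu [2017] studied a mediator who accepts or skips offers for $M$ groups, each with a deadline on its expected wait, using one fixed threshold per group. We ask how much better history-dependent policies can do. Offers are Poisson with mean search time $\tau$, a match takes unit time, and the wait is measured from a random instant. For equally available groups, and for every $M$ and $\tau$, the least feasible common deadline lies between $M\psi-2$ and $M\psi+\frac12$, where
$$\psi=\min_{0<\kappa\le1}\tfrac12(1+\tau/\kappa)(1+\kappa^2).$$
Fixed thresholds need at least $M(1+\tau)-1$. For exponential rewards, with arbitrary availabilities and deadlines, we bound the reward of every policy by a maximum-entropy program. For deadlines with enough slack and small enough $\tau$, this bound is attained up to a constant shift in the deadlines. The attaining thresholds depend only on the search time since a group's last match. For 0–1 rewards and unequal availabilities, we show that such thresholds can lose an unbounded factor.

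## 1 INTRODUCTION

We study the delegated matching model of Liu [2017]. A mediator sees a stream of offers, each belonging to one of $M$ groups and carrying a reward. Finding an offer takes time $\tau$ on average. A match takes one unit of time, during which the search stops. The mediator wants a high reward per unit time, and group $i$ is promised an expected wait of at most $\nu_i$. Two settings of this kind are:

- *Dispatching*: a platform contacts workers as they become available and decides whom to assign.
- *Channel access*: users contend for a channel, and the winner either transmits or releases it.

Liu gives each group a fixed reward threshold, and shows that such policies meet the deadlines only if
$$\Big(\sum_i 1/\nu_i\Big)^{-1}\ge 1+\tau. \tag{1}$$

A fixed threshold treats a group that was just served like one that is long overdue. Matches therefore come irregularly, which lengthens the wait of anyone who starts waiting at an arbitrary moment. A mediator with memory can space matches more evenly, at the price of more searching.

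In this paper we bound how much this can achieve. The difficulty is that all groups share one search clock, and the mediator decides when it runs. It can, for instance, concentrate its searching at the moments when particular groups are due. One therefore cannot fix the share of time spent searching and then optimize each group separately.

### 1.1 OUR RESULTS AND CONTRIBUTIONS

All results assume Poisson offers and measure the wait from a random instant. Define
$$\psi_\gamma(\tau)=\min_{0<\kappa\le1}\tfrac12\,(1+\tau/\kappa)(1+\gamma\kappa^2).$$

(1) For equally available groups, the least feasible common deadline is $M\psi_1(\tau)$, up to an additive error of at most 2 (Theorem 4.1). For arbitrary availabilities, Eqn. (1) holds for all policies once $1+\tau$ is replaced by $\psi_{e/2\pi}(\tau)$ and $\nu_i$ by $\nu_i+1$ (Theorem 4.2). Both constants are $\frac12+\Theta(\tau^{2/3})$ as $\tau\to0$.

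(2) For exponential rewards, the example used by Liu, we give a concave program with value $V(\nu)$ such that no fair policy earns more than $V(\nu+1)$ (Theorem 4.3). If all $\nu_i>1$, $\sum_i1/(\nu_i-1)<2$, and $\tau$ is small enough, a fair policy earns at least $V(\nu-1)$ (Corollary 4.4). This policy runs a separate timer for each group.

(3) With 0–1 rewards and unequal availabilities, coordinating the groups can beat every policy with separate timers by an unbounded factor (Theorem 4.5). So (2) does not extend to all reward distributions.

### 1.2 RELATED WORKS

Rate-of-return stopping is treated in [Ferguson, 2006, Zheng et al., 2009]. Constraints on the mean stopping time appear in [Kennedy, 1982, Tan et al., 2010], and per-group constraints in [Liu, 2017].

Our wait is essentially the average *age of information*. The usual lower bound for all policies discards the variance of the time between services [Kadota et al., 2018, Talak et al., 2018]. Here it gives $(1+\tau)/2$ in Eqn. (1), leaving a factor of 2. Li et al. [2014] obtain multiplicative guarantees for service regularity.

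The closest model is idealized carrier sensing with bounded back-off rates. Maatouk et al. [2019] optimize constant rates in it, with exponential transmission times, and ask for better schemes. Pausing a user after each success is a known improvement [Yavascan and Uysal, 2020]. Chen et al. [2026] analyze it for carrier sensing with collisions by a mean-field approximation. The policy in Theorem 4.1 is of this known type. What is new is the matching bound against all policies; we know of no earlier one in a model with shared search time.

We borrow several ideas. The variance of a single lifetime was related to its mean residual life by Hall and Wellner [1981], and bounded under a hazard constraint by Brown [2014]. Step 1 in the proof of Theorem 4.1 is an adaptive version of such a bound. The link between hazard rates and entropy goes back to McFadden [1965], and entropy as a control cost appears in [Todorov, 2006]. The maximum-entropy property of truncated normal laws is classical [Dowson and Wragg, 1973].

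Section 2 gives the model, and Section 3 introduces two classes of policies. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes. The remaining proofs follow the references.

## 2 PRELIMINARIES

We use two clocks. *Real time* always runs, while *search time* stops during matches. In search time, the offers of group $i$ form a Poisson process of rate $p_i/\tau$, where $p_i>0$ and $\sum_ip_i=1$. These processes are independent. Rewards are IID and nonnegative, with finite mean. This is Liu's model with exponential inter-arrival times and without the commission factor.

A *policy* accepts or skips each offer, using its group, its reward, the entire past and private coins. An accepted offer occupies one unit of real time.

Let $w_i(t)$ be the real time from $t$ until the next completed match of group $i$. Define
$$W_i=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,w_i(t)\,dt,\qquad J=\limsup_{T\to\infty}\frac1T\,\mathbb E[\text{reward by time }T].$$
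A policy is *fair* for $\nu$ if $W_i\le\nu_i$ for all $i$. We call $\nu$ *feasible* if a fair policy exists, and write $J^*(\nu)$ for the supremum of $J$ over fair policies.

When the long-run rates exist, let $r_i$ be the number of matches of group $i$ per unit of real time, and put
$$\rho=\sum_ir_i,\qquad \theta=1-\rho,\qquad q_i=\frac{\tau r_i}{p_i\theta},\qquad \kappa=\frac{\tau\rho}{\theta}.$$
Thus $\theta$ is the fraction of time spent searching, $q_i$ is the fraction of group $i$'s offers accepted, and $\kappa$ is the fraction of all offers accepted. Note that $1/\rho=1+\tau/\kappa$.

### 2.1 FIXED THRESHOLDS: REVISIT

Under fixed thresholds, the expected wait of group $i$ is the same from every instant of search. Liu computes it as
$$D_i=\frac{\tau+\sum_jp_jq_j}{p_iq_i}=\frac1{r_i}.$$
A random instant falls in a match of group $j$ with probability $r_j$, and on average half of that match remains. Hence
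$$W_i=(1-r_i)D_i+\rho/2=D_i-1+\rho/2 .$$
So our constraint agrees with Liu's within one time unit on Liu's policies. For general policies, one could instead constrain only the mean time $1/r_i$ between matches. Eqn. (1) would then hold for every policy, but the constraint would no longer bound the wait.

## 3 FAIR MATCHING WITH MEMORY

A *gap* of group $i$ is the real time between two consecutive completions of its matches. A bar denotes a long-run average over gaps. A gap $G$ contributes $G^2/2$ to $\int w_i\,dt$. For the policies below, therefore,
$$\overline{G_i}=1/r_i,\qquad W_i=\tfrac12\,r_i\,\overline{G_i^2}\ \ge\ 1/(2r_i). \tag{2}$$

### 3.1 CYCLIC POLICIES

A *cyclic* policy runs some policy for a fixed real time $T$ and finishes any match in progress. It then matches groups $1,\dots,M$ in order, each at its first offer, forgets the past and restarts.

**Lemma 3.1.** *For every policy with finite waits and every $\varepsilon>0$, some cyclic policy has waits at most $W_i+\varepsilon$ and reward at least $J-\varepsilon$.*

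*Proof.* Make the given policy cyclic. A cycle has length $T+C$, where $\mathbb EC^2$ is bounded independently of $T$.

The completions of group $i$ cut $[0,T]$ into intervals whose squared lengths sum to at most $2\int_0^Tw_i\,dt$. This sum has expectation $O(T)$. The gaps ending in a cycle are these intervals, with two changes. The first and last are lengthened by at most the previous and the current value of $C$, respectively. There may also be one more gap, of length at most $C$.

By Cauchy–Schwarz, the expected sum of squares grows by $O(\sqrt T)$. Now let $T\to\infty$ along a sequence attaining $J$. $\square$

The cycles are IID, their lengths have exponential tails, and each contains a match of every group. Apart from the rewards, every quantity averaged below depends on at most three consecutive cycles and is bounded by a polynomial in their lengths. So all long-run averages exist by the renewal-reward theorem, and boundary terms are negligible.

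### 3.2 RENEWAL POLICIES

A *renewal* policy runs a separate timer for each group. Its decision on an offer depends only on the group, the reward, the search time since that group's last match, and fresh coins.

In search time, the matches of different groups are then independent renewal processes. Let $S_i$ be the search time between matches of group $i$, and put $v_i=\operatorname{Var}S_i/(\mathbb ES_i)^2$. We assume $\mathbb ES_i^2<\infty$, since otherwise $W_i=\infty$.

**Lemma 3.2.** *A renewal policy has $\theta=(1+\sum_j1/\mathbb ES_j)^{-1}$, $r_i=\theta/\mathbb ES_i$, and*
$$W_i\ge\frac{1+(1-r_i)^2v_i}{2r_i}.$$
*If every $S_j$ has a nondecreasing hazard rate, then*
$$W_i\le\frac{1+v_i}{2r_i}+\frac12 .$$

*Proof.* Put $b_j=1/\mathbb ES_j$. A unit of search time carries $b_j$ matches of group $j$ on average, which gives $\theta$ and $r_i$.

A gap is $G_i=S_i+1+N$, where $N$ counts the matches of other groups during $S_i$. Each $S_j$ has a density, so in the long run the other processes are stationary. They are also independent of $S_i$. Hence
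$$\mathbb E[G_i\mid S_i]=1+\frac{1-r_i}{\theta}S_i,\qquad \operatorname{Var}G_i=\frac{(1-r_i)^2v_i}{r_i^2}+\mathbb E\operatorname{Var}(N\mid S_i).$$
Eqn. (2) now gives the lower bound.

With a nondecreasing hazard rate, the expected residual life never exceeds the mean. Wald's identity then shows that the renewal function of group $j$ satisfies $U_j(t)\le b_jt$. Its stationary count $N_j$ on an interval of length $t$ obeys
$$\mathbb E[N_j(N_j-1)]=2b_j\int_0^tU_j(u)\,du\le(b_jt)^2,$$
so $\operatorname{Var}N_j\le\mathbb EN_j$. Thus $\mathbb E\operatorname{Var}(N\mid S_i)\le\mathbb EN\le1/r_i$, which gives the upper bound. $\square$

## 4 THE LIMITS OF FAIR MATCHING

### 4.1 WHICH DEADLINES CAN BE MET?

**Theorem 4.1.** *Let $M$ and $\tau>0$ be arbitrary.*

*(a) If $p_i=1/M$ for all $i$, every policy satisfies $\frac1M\sum_iW_i\ge M\psi_1(\tau)-2$.*

*(b) For any availabilities, some renewal policy has $W_i\le\psi_1(\tau)/p_i+\frac12$ for all $i$.*

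*Proof.* For (b), let $\kappa$ attain $\psi_1(\tau)$. After each match of group $i$, skip its offers for search time $(1/\kappa-1)\tau/p_i$, and then accept its first offer. This gives $v_i=\kappa^2$ and $1/r_i=(1+\tau/\kappa)/p_i$. Apply Lemma 3.2.

For (a), Lemma 3.1 lets us assume that the policy is cyclic. Put $a=M\tau$. Let $\lambda_i(s)\in[0,1/a]$ be the predictable intensity of group $i$'s matches at search time $s$. Write $\langle\cdot\rangle$ for long-run averages over search time, and set
$$b=\sum_i\langle\lambda_i\rangle,\qquad k=ab=\kappa M .$$

Pool the gaps of all groups. There are $b$ of them per unit of search time, and their mean is $c=M(1+\tau/\kappa)$. If $\sigma^2$ is their variance, Eqn. (2) gives
$$\frac1M\sum_iW_i=\frac{c^2+\sigma^2}{2c}. \tag{3}$$
We show that $\sigma\ge\kappa c-2$.

*Step 1: variance comes from missed offers.* Consider a gap $G$ of group $i$, between matches at search times $s_0<s_1$. Put $\Lambda=\int_{s_0}^{s_1}\lambda_i\,ds$. Let
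$$g(s)=s-s_0+1+\#\{\text{matches in }(s_0,s)\}$$
be the length the gap would have if it ended at $s$.

For nonnegative predictable $f$, the intensity satisfies $\mathbb Ef(s_1)=\mathbb E\int_{s_0}^{s_1}f\lambda_i\,ds$, also conditionally on the past at $s_0$ [Brémaud, 1981]. Take in turn $f=1$, $f(s)=\int_{s_0}^s\lambda_i$, and $f=g$. We obtain $\mathbb E\Lambda=1$, $\mathbb E(\Lambda-1)^2=1$, and
$$\mathbb E[(G-c)(\Lambda-1)]=\mathbb E\int_{s_0}^{s_1}\lambda_i(s)\,(G-g(s))\,ds .$$
Sum this identity over all gaps. By Cauchy–Schwarz, the left side contributes at most $b\sigma$ per unit of search time.

On the right, group $i$ cannot be matched before its next offer. So $G-g(s)$ is at least the search time until that offer, plus the number of other matches before it. The first term has conditional mean $a$, and contributes $ab$.

For the second term, let $L_i(u)$ be the integral of $\lambda_i$ from the last offer of group $i$ before $u$, accepted or not, up to $u$. Exchange the sum over matches with the integral over $s$. A match of group $j\ne i$ at time $u$ is then counted with weight $L_i(u)$. Therefore
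$$b\sigma\ge ab+\sum_{i\ne j}\langle L_i\lambda_j\rangle. \tag{4}$$

*Step 2: the interaction is nearly a square.* The process $L_i$ grows at rate $\lambda_i$ and resets to zero at rate $1/a$, whatever the policy does. Two groups never reset together. The average drifts of $L_i$, $L_i^2$ and $L_iL_j$ vanish, so for $i\neq j$,
$$\langle L_i\rangle=a\langle\lambda_i\rangle,\qquad \langle L_i^2\rangle=2a\langle L_i\lambda_i\rangle\le2\langle L_i\rangle,\qquad \langle L_i\lambda_j+L_j\lambda_i\rangle=\frac2a\langle L_iL_j\rangle .$$
In particular $\sum_i\langle L_i\rangle=k$. Jensen's inequality gives
$$\sum_{i\ne j}\langle L_i\lambda_j\rangle=\frac1a\Big\langle\Big(\sum_iL_i\Big)^2-\sum_iL_i^2\Big\rangle\ge\frac{k^2-2k}{a}=b(k-2).$$

By Eqn. (4), $\sigma\ge a+k-2=\kappa c-2$. Hence $\sigma^2\ge2\sigma\kappa c-\kappa^2c^2\ge\kappa^2c^2-4\kappa c$. Substituting in Eqn. (3),
$$\frac1M\sum_iW_i\ge\frac{c(1+\kappa^2)}2-2\kappa\ge M\psi_1(\tau)-2 .\qquad\square$$

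Step 2 needs equal reset rates. For general availabilities we obtain the same formula with a smaller coefficient of $\kappa^2$.

**Theorem 4.2.** *For any availabilities and any reward distribution, $\nu$ is feasible only if*
$$\Big(\sum_i\frac1{\nu_i+1}\Big)^{-1}\ge\psi_{e/2\pi}(\tau).$$

The proof is in the supplementary materials. As $\tau\to0$,
$$\psi_\gamma(\tau)=\tfrac12+\tfrac32\gamma^{1/3}(\tau/2)^{2/3}+O(\tau^{4/3}).$$
Apart from the constant shifts in the deadlines, Theorems 4.1(b) and 4.2 thus agree on the exponent $2/3$. Their coefficients differ by the factor $(e/2\pi)^{1/3}\approx0.76$.

### 4.2 RESULTS FOR EXPONENTIAL REWARDS

Let rewards be exponential, scaled to have mean 1.

For $u>1/2$, let $f_u$ be the density on $[0,\infty)$ that is proportional to $e^{-\alpha g-\beta g^2}$, with $\beta\ge0$, and has mean 1 and second moment $2\min\{u,1\}$. For $u\ge1$ it is exponential. For $u<1$ it is a normal density conditioned to be positive. It exists because the coefficient of variation of $N(z,1)$, so conditioned, moves continuously from 1 to 0 as $z$ runs over $\mathbb R$.

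Let $h(u)=-\int f_u\ln f_u$. By Gibbs' inequality, this is the largest entropy of a density on $[0,\infty)$ with mean 1 and second moment at most $2u$. So $h$ is concave and nondecreasing, and $h(u)=1$ for $u\ge1$. Define

$$\text{(PE)}\qquad \begin{aligned}V(\nu)=\max_r\quad&\Phi_\nu(r):=\sum_ir_i\Big[h(\nu_ir_i)+\ln\frac1{q_i}\Big]\\ \text{s.t.}\quad&\nu_ir_i>\tfrac12\ \ \forall i,\qquad \sum_ir_i<1.\end{aligned}$$

Here $q_i=\tau r_i/(p_i\theta)$ and $\theta=1-\sum_jr_j$. We set $V=-\infty$ if no $r$ satisfies the constraints.

**Theorem 4.3.** *Let rewards be exponential with mean 1, and let $M$, $p$, $\tau$ and $\nu$ be arbitrary.*

*(a) Every policy that is fair for $\nu$ has $J\le V(\nu+1)$.*

*(b) Suppose $r$ satisfies the constraints of (PE) and $q_i\le1$ for all $i$. Then some renewal policy has $J\ge\Phi_\nu(r)$ and $W_i\le(1+\epsilon_i)\nu_i+\frac12$. Here $\epsilon_i=0$ if $\nu_ir_i\ge1$, and otherwise*
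$$\epsilon_i=q_i^2\exp\Big(-\tfrac12\big[\big(\sqrt{2\nu_ir_i-1}\,/q_i-1\big)^+\big]^2\Big).$$

**Corollary 4.4.** *Let rewards be exponential with mean 1. Fix $p$, and fix $\nu$ with all $\nu_i>1$ and $\sum_i1/(\nu_i-1)<2$. For all small enough $\tau$,*
$$V(\nu-1)\le J^*(\nu)\le V(\nu+1),$$
*and a renewal policy achieves the lower bound.*

*Proof.* Since $h\le1$ and $1+\ln x\le x$, we have $\Phi_{\nu-1}(r)\le1+\rho\ln(\theta/\tau)$. When $\theta\le\sqrt\tau<1$, this is at most $1+\frac12\ln(1/\tau)$. A fixed admissible $r$ with $\rho>1/2$ has value $\rho\ln(1/\tau)-O(1)$.

So for small $\tau$ the maximizer has $\theta>\sqrt\tau$, and hence $q_i\le\sqrt\tau/p_i$. Apply Theorem 4.3(b) with deadlines $\nu-1$, noting that $\epsilon_i\le q_i^2\to0$. $\square$

The best fixed thresholds with $D_i\le\nu_i$ maximize the same objective subject to $\nu_ir_i\ge1$ and $q_i\le1$. Memory thus replaces the hard constraint $\nu_ir_i\ge1$ by a penalty of $1-h(\nu_ir_i)$ per match, which is finite for all $\nu_ir_i>1/2$.

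### 4.3 MAIN IDEAS OF THE PROOF

A threshold $x\ge0$ accepts with probability $e^{-x}$ and earns $1+x$ per match. Up to a constant, the reward is therefore minus the logarithm of the hazard rate, and its mean is the entropy of the gap. A deadline bounds the second moment of the gap. The best gap law is then $f_u$, which leads to part (b). The error $\epsilon_i$ arises because the hazard rate of $f_u$ eventually exceeds the rate at which offers arrive.

For part (a), we compare each accepted reward with a reference threshold that depends on the state of all groups. It is normalized so that searching and matching are charged the same state-dependent amount per unit of real time. The total charge then splits into a sum over gaps, however the mediator times its searching.

### 4.4 OTHER REWARD DISTRIBUTIONS

**Theorem 4.5.** *For every integer $n\ge10$ there is an instance with $M=n^3$ groups, unequal availabilities and a common 0–1 reward distribution such that:*

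*(a) some policy has all $W_i\le M/2+2n$ and $J\ge1/(3n)$;*

*(b) every renewal policy with all $W_i\le M/2+3n$ has $J\le18\,n^{-4/3}$.*

*Proof.* Let $n^2$ *frequent* groups share half of the availability equally, and let the other groups share the rest equally. Set $\tau=M^{-2}$, and let the reward be 1 with probability $n\tau$.

In search time, offers of reward 1 arrive at total rate $n$, and at rate $1/(2n)$ for each frequent group. Finding some offer of a named group takes an exponential time with mean at most $2/M$.

(a) Repeat the following round.

1. Search for $n$ units of search time, accepting the first offer of reward 1 from each frequent group.
2. Match the remaining frequent groups one at a time.
3. Match the other groups in a fixed order.

Each group is matched once per round, so its mean gap lies in $[M+n,M+n+2]$. Write a gap as $M+n+D+Z$, where $Z$ is the search time it contains from steps 2 and 3. The term $D$ is the change in the group's position within the round, so $|D|\le n^2+n$. The term $Z$ is dominated by a sum of $2M$ independent exponentials of mean $2/M$, so $\mathbb EZ^2\le25$.

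The gap variance is thus at most $(n^2+n+5)^2\le2n^4$, and Eqn. (2) gives $W_i\le M/2+2n$. Also
$$J\ge\frac{n^2(1-e^{-1/2})}{M+n+2}\ge\frac1{3n}.$$

(b) Put $\nu=M/2+3n$ and $d_i=r_i-1/(2\nu)\ge0$. Then
$$\theta+\sum_id_i=1-\frac M{2\nu}\le\frac6{n^2}.$$
In particular $(1-r_i)^2\ge1/2$, so Lemma 3.2 gives $v_i/(2\nu)\le2d_i$.

Let $\delta=n^{-1/3}$, and call a match *punctual* if $|S_i-\mathbb ES_i|\le\delta\,\mathbb ES_i$. By Chebyshev's inequality, the other matches of group $i$ occur at rate at most
$$r_i\min\{1,v_i/\delta^2\}\le d_i+\frac{v_i}{2\nu\delta^2}\le3n^{2/3}d_i .$$
A gap ends in a punctual match of reward 1 with probability at most $2\delta\,\mathbb ES_i\cdot np_i$. Since $r_i\mathbb ES_i=\theta$, these matches have total rate at most $2n^{2/3}\theta$. Hence $J\le3n^{2/3}(\theta+\sum_id_i)\le18n^{-4/3}$. $\square$

Part (b) is not vacuous. By Lemma 3.2, pausing each group so that $\mathbb ES_i=n$ meets these deadlines.

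## 5 COMPUTATION AND EXAMPLES

The minimizer in $\psi_1$ solves $2\kappa^3=\tau(1-\kappa^2)$. The table compares common deadlines divided by $M$, for many equally available groups.

| $\tau$ | $\kappa$ | Usual lower bound $(1+\tau)/2$ | Optimum $\psi_1(\tau)$ | Fixed thresholds $1+\tau$ |
|---|---|---|---|---|
| 1/60 | 1/5 | 0.508 | 0.563 | 1.017 |
| 1/12 | 1/3 | 0.542 | 0.694 | 1.083 |
| 1/3 | 1/2 | 0.667 | 1.042 | 1.333 |

The program (PE) is concave. Indeed, $r[h(\nu r)-\ln r]$ is the maximum of the concave functional $-\int m\ln(m/\!\int m)$ over functions $m\ge0$ with $\int m=r$, $\int gm=1$ and $\int g^2m\le2\nu$. These constraints are linear. The rest of the objective is a linear function plus the concave term $\rho\ln(1-\rho)$. The objective tends to $-\infty$ at the boundary, so the maximum is attained.

As an example, take $p_i=1/M$, $\tau=0.01$ and $\nu_i=0.7M$. These deadlines violate Eqn. (1). The choice $r_i=0.8/M$ gives $q_i=0.04$, $\epsilon_i<10^{-15}$ and $\Phi_\nu(r)\approx2.86$. The unconstrained optimum is about $3.39$. For large $M$, the wait is thus about 30% below the best possible with fixed thresholds, while about 84% of the unconstrained reward is kept.

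## 6 CONCLUSION

With Poisson offers, we determined the least common deadline for equally available groups within an additive constant. For exponential rewards, deadlines with enough slack and small search time, we determined the optimal reward up to a constant shift in the deadlines.

Three questions remain open: the exact constant in Theorem 4.2, the optimal reward for exponential rewards when $\tau$ is not small, and the optimal reward for other distributions. By Theorem 4.5, the last of these requires policies that coordinate the groups.

## Supplementary materials: Proofs of Theorems 4.3 and 4.2

Let $X$ have density $f(g)\propto e^{-\alpha g-\beta g^2}$ on $[0,\infty)$, with $\beta\ge0$ and mean $c$. Let $\eta$ be its hazard rate. Let $\mu(g)$ and $\operatorname{var}(g)$ be the mean and variance of $X-g$ given $X>g$.

Since $f$ is log-concave, $\eta$ is nondecreasing. It follows that $\mu$ is nonincreasing, $\mu\le\min\{c,1/\eta\}$, and $\operatorname{var}\le\mu^2$ [Barlow and Proschan, 1975].

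Integrate $-f'(x)=(\alpha+2\beta x)f(x)$ over $(g,\infty)$, first against $1$ and then against $x-g$. This gives $\eta=\alpha+2\beta(g+\mu)$ and $1=\eta\mu+2\beta\operatorname{var}$. Using $(\ln\eta)'=f'/f+\eta$ and $\mu'=\eta\mu-1$, we get
$$(\ln\eta)'=2\beta\mu\le2\beta c,\qquad -\mu'=1-\eta\mu=2\beta\operatorname{var}. \tag{5}$$

### Proof of Theorem 4.3(a)

First consider a cyclic policy that is fair for $\nu$, with match rates $r$. We show that
$$J\le\Phi_{\nu+1}(r). \tag{6}$$

Put $u_i=(\nu_i+1)r_i$, which exceeds $1/2$ by Eqn. (2). The density $\tilde f_i(g)=r_if_{u_i}(r_ig)$ has mean $1/r_i$ and entropy $h(u_i)-\ln r_i$. Let $\eta_i$ be its hazard rate and $\beta_i$ its quadratic coefficient.

Let $A_i$ be the real time since the last completed match of group $i$, or since time 0. Define
$$H=\sum_i\eta_i(A_i),\qquad Q=H+\frac{\rho^2}\theta,\qquad x_i=\ln\frac{p_iH}{\tau Q\,\eta_i(A_i)} .$$
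These are known before the current offer is seen. An accepted reward of group $i$ satisfies $R\le x_i+(R-x_i)^+$. We bound the two terms separately.

*The excess terms.* For every real $x$, $\mathbb E(R-x)^+\le e^{-x}$. Summed over all offers, the terms $(R-x_i)^+$ therefore accrue at expected rate at most
$$\sum_i\frac{p_i}\tau e^{-x_i}=H+\frac{\rho^2}{\theta}$$
per unit of search time.

*The threshold terms.* The function $H\mapsto\ln(H/Q)$ is concave. At $H=\rho$ it has value $\ln\theta$ and slope 1. Hence
$$x_i\le\ln\frac{p_i\theta}\tau-\ln\eta_i(A_i)+H-\rho .$$

*Adding up.* Per unit of real time, the constants $\rho^2/\theta$ and $-\rho$ contribute $\rho^2$ and $-\rho^2$, so they cancel.

All the $A_j$ increase until a match completes. So the value of $H$ at an acceptance is at most its integral over the ensuing match. The two $H$ terms together are thus at most the real-time average of $H$, which equals $\sum_ir_i\overline{\int_0^{G_i}\eta_i}$.

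At an acceptance, $A_i=G_i-1$. By Eqn. (5), $-\ln\eta_i(G_i-1)\le-\ln\eta_i(G_i)+2\beta_i/r_i$. Also $\int_0^G\eta_i-\ln\eta_i(G)=-\ln\tilde f_i(G)$. Therefore
$$J\le\sum_ir_i\Big[\ln\frac{p_i\theta}\tau-\overline{\ln\tilde f_i(G_i)}+\frac{2\beta_i}{r_i}\Big].$$

The function $-\ln\tilde f_i$ is a polynomial of degree at most two, with quadratic coefficient $\beta_i$. The gaps have the same mean as $\tilde f_i$, and second moment at most $2\nu_i/r_i$. If $\beta_i>0$, the second moment of $\tilde f_i$ is $2(\nu_i+1)/r_i$. So, whether or not $\beta_i=0$, the last two terms in the bracket sum to at most the entropy $h(u_i)-\ln r_i$. This proves Eqn. (6).

For a general fair policy, Lemma 3.1 and Eqn. (6) give $J-\varepsilon\le\Phi_{\nu+1+\varepsilon}(r)$ for some $r$ with $r_i\ge1/(2\nu_i+2\varepsilon)$. As $\varepsilon\to0$, the numbers $(\nu_i+1)r_i$ stay above and bounded away from $1/2$. On that range $h$ is uniformly continuous. Hence $J\le V(\nu+1)$. $\square$

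### Proof of Theorem 4.3(b)

Fix a group, drop its index, and put $u=\nu r$. Measure the search time since its last match in units of $\theta/r$. In these units its offers arrive at rate $1/q$, so a threshold $x\ge0$ produces the hazard rate $e^{-x}/q$.

If $u\ge1$, use the constant threshold $\ln(1/q)$ and put $\zeta=0$.

If $u<1$, take $f=f_u$. Then $\mu$ decreases continuously from 1 to 0, so we can choose $g_0$ with $\mu(g_0)=q$. At elapsed time $g$, use the threshold
$$x(g)=\begin{cases}-\ln(q\,\eta(g)),&g<g_0,\\ 0,&g\ge g_0.\end{cases}$$
It is nonnegative, because $\eta\le1/\mu\le1/q$ before $g_0$. Put $\zeta=\int_{g_0}^\infty f_u$.

Let $Y$ be the resulting time between matches. Its hazard rate $\hat\eta$ is nondecreasing. Its law is $f_u$, except that a tail of mass $\zeta$ is replaced by an exponential tail with the same conditional mean. The exponential law maximizes entropy for a given mean, and here it has variance $q^2$. Hence
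$$\mathbb EY=1,\qquad \mathbb EY^2\le2u+\zeta q^2,\qquad \operatorname{Ent}(Y)\ge h(u).$$

Do this for every group. Then $\mathbb ES_i=\theta/r_i$, so by Lemma 3.2 the match rates are exactly $r$. Since $\operatorname{Ent}(Y)=1-\mathbb E\ln\hat\eta(Y)$, the mean reward per match is
$$1+\mathbb Ex(Y)=\ln(1/q)+\operatorname{Ent}(Y).$$
Thus $J\ge\Phi_\nu(r)$. Lemma 3.2 and $1/(2r)<\nu$ give
$$W\le\frac{\mathbb EY^2}{2r}+\frac12\le(1+\zeta q^2)\nu+\frac12 .$$

It remains to bound $\zeta$ when $u<1$. Put $y_0=(2\beta)^{-1/2}$ and $y(g)=y_0/\mu(g)$. Eqn. (5) and $\operatorname{var}\le\mu^2$ give $0\le1-\eta\mu\le y^{-2}$. Consequently $0\le y'\le1/y_0$ and $y_0\eta\ge y-1/y$. Together these imply $\eta\ge(y-1)^+y'$, so
$$-\ln\zeta=\int_0^{g_0}\eta\,dg\ge\int_{y_0}^{y_0/q}(y-1)^+\,dy .$$
The last integral is nondecreasing in $y_0$. By Eqn. (5), $y_0^2\ge\operatorname{var}(0)=2u-1$. Replacing $y_0$ by $\sqrt{2u-1}<1$ yields
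$$-\ln\zeta\ge\tfrac12\big[(\sqrt{2u-1}/q-1)^+\big]^2.$$
So $\zeta q^2\le\epsilon$. $\square$

### Proof of Theorem 4.2

Feasibility does not depend on the reward distribution, since a policy can simulate rewards with its own coins. We may therefore assume that the true rewards are exponential with mean 1 and that the policy ignores them. By Lemma 3.1 and continuity of the claimed inequality in $\nu$, we may also assume that the policy is cyclic. Then $J=\rho$.

Let $z_i=\min\{2(\nu_i+1)r_i-1,\,1\}\in(0,1]$, which is the variance of $f_{u_i}$. The Gaussian entropy bound gives $h(u_i)\le\frac12\ln(2\pi ez_i)$. Also $q_i=\kappa(r_i/\rho)/p_i$, so Gibbs' inequality gives $\sum_i(r_i/\rho)\ln q_i\ge\ln\kappa$. Dividing Eqn. (6) by $\rho$ and using both bounds, we get
$$\sum_i\frac{r_i}\rho\ln z_i\ge\ln\Big(\frac e{2\pi}\kappa^2\Big).$$
The function $t\mapsto1/(1+e^t)$ is decreasing and concave for $t\le0$. By Jensen's inequality,
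$$\sum_i\frac1{\nu_i+1}\le\sum_i\frac{2r_i}{1+z_i}\le\frac{2\rho}{1+\frac e{2\pi}\kappa^2}.$$
Since $1/\rho=1+\tau/\kappa$ and $0<\kappa\le1$, the right side is at most $1/\psi_{e/2\pi}(\tau)$. $\square$
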